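# Strategic Inventories with Any Number of Cournot Retailers: Deterministic Equilibria of the Two-Period Linear Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a two-period supply chain with linear demand and observable inventories, in which one manufacturer supplies $n\ge2$ identical Cournot retailers. Under the dynamic wholesale contract, we find every subgame-perfect outcome that involves no randomisation on the equilibrium path, for all $n$ and all holding costs. This outcome is unique for all holding costs if and only if $n\le8$. With more retailers and cheap storage, there are also equilibria in which a single retailer stockpiles. Within this class, we determine the holding cost threshold whose existence was conjectured by Hu, Jang, Hamoud and Bajgiran. Relative to the reservation price, it equals $1/(2n(n+1))$ for $n\le46$, is strictly larger for $n\ge47$, and is asymptotic to $(\sqrt{26}-5)/(8n)$. Every such outcome with inventory Pareto-dominates just-in-time operation. However, whenever such an outcome exists, every pure subgame-perfect equilibrium of the commitment contract also has inventory, and gives the manufacturer strictly more.

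## 1. Introduction

### 1.1. Background

A retailer who enters a negotiation with stock on hand needs less from her supplier, who responds by lowering his price. Anand et al. (2008) showed that this motive alone can make a retailer carry inventory, even when demand is certain and the wholesale price is known to be falling. Such inventory is called strategic.

Competition among retailers adds two effects. A lower wholesale price is enjoyed by all retailers, so each is tempted to rely on the stock of the others. On the other hand, a retailer with a large stock is committed to large sales, and her rivals contract. If the stock is large enough, the manufacturer stops trying to sell to her and prices for the remaining customers. First-order conditions at symmetric inventories detect the first effect but miss the second. This paper accounts for both.

### 1.2. Literature Review

Anand et al. (2008) solve the linear two-period model with one retailer. Inventory is carried under the dynamic contract when the holding cost $h$ is below $a/4$, where $a$ is the reservation price, and it disappears under commitment. Desai et al. (2010) study forward buying in competitive channels and find that it can be a prisoner's dilemma. Li et al. (2022) consider two competing chains, each with its own manufacturer, and show that strategic inventory can hurt every firm.

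A second literature treats early production or storage as a commitment toward rivals, with exogenous input costs (Arvan, 1985; Saloner, 1987; Pal, 1991). Mitraille and Moreaux (2013) show that, among $n$ identical Cournot firms, some may store and thereby become Stackelberg leaders. The leadership motive in our paper comes from this literature. In particular, the retailers' subgame under commitment is a version of Mitraille and Moreaux's game.

The closest work is Hu et al. (2021), who treat our model with two retailers. They obtain a symmetric outcome with inventory for $h<a/12$, report that it Pareto-dominates the commitment contract, and conjecture that a holding cost threshold exists for any number of retailers. Their derivation covers the cases in which both retailers reorder or neither does.

We treat every $n\ge2$ and every inventory profile. Our main results classify all equilibrium outcomes of the dynamic contract without on-path randomisation (Lemma 1) and give the exact threshold for these outcomes (Proposition 1). The symmetric calculation gives the correct threshold only up to 46 retailers. The Pareto improvement over the no-inventory outcome extends to every $n\ge2$ and to the new asymmetric equilibria (Proposition 2). But the no-inventory outcome is in general not what the commitment contract produces. In pure equilibria of that contract, the manufacturer's ranking is the reverse of the one reported by Hu et al., even for $n=2$ (Proposition 3).

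Section 2 presents the model and its equilibria, Section 3 derives their consequences, and Section 4 concludes. Proofs are in the appendices.

## 2. The Model

A manufacturer with zero production cost sells to $n\ge2$ retailers at uniform wholesale prices $w_1,w_2\in[0,a]$. In period 1, the retailers move simultaneously. Retailer $j$ buys $q_{1j}+I_j$, sells $q_{1j}\ge0$, and stores $I_j\ge0$ at unit cost $h\ge0$. In period 2, they again move simultaneously. Retailer $j$ orders $q_{2j}\ge0$ and sells all of $q_{2j}+I_j$. The retail price in period $i$ is $p_i=a-bQ_i$, where $Q_i$ is total sales. All past actions are observed.

Retailer $j$ maximises

$$(p_1-w_1)q_{1j}-(w_1+h)I_j+p_2(q_{2j}+I_j)-w_2q_{2j},$$

and the manufacturer maximises $w_1\sum_j(q_{1j}+I_j)+w_2\sum_jq_{2j}$. Consumer surplus is $b(Q_1^2+Q_2^2)/2$.

We set $a=b=1$. The general case is recovered by multiplying prices and holding costs by $a$, quantities by $a/b$, and profits by $a^2/b$. We write $z_+=\max(z,0)$ and

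$$\alpha=\frac n{n+1},\qquad m_0=\frac1{2(n+1)},\qquad h_n=\frac1{2n(n+1)},\qquad D=2n^2+8n+7.$$

Our benchmark is just-in-time (JIT) operation, the equilibrium when storage is impossible. There $w_1=w_2=1/2$, each retailer sells $m_0$ and earns $m_0^2$ per period, and the manufacturer earns $\alpha/2$ in total. We denote the manufacturer's profit minus $\alpha/2$ by $\Delta$.

### 2.1 Dynamic Wholesale Contract

Under the dynamic contract, each wholesale price is announced at the start of its period. We call a subgame-perfect Nash equilibrium (SPNE) *deterministic* if nobody randomises on the equilibrium path. This class contains all pure SPNE. Randomisation is allowed off the path, and Proposition 4 shows that it is sometimes needed there.

Define

$$Y_n=2n^2-\sqrt{4n^4-6n^2+2n},\qquad f(Y)=\frac{n-1}{4(n+1)}Y^2-2(Y-1)^2,$$

$$F(Y,h)=f(Y)-2nh(3Y-2)-4n^2h^2,\qquad G(h)=\frac2D\Big(1-\frac h{h_n}\Big)_+^2 .$$

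***Lemma 1***

*Let $n\ge2$ and $h\ge0$. A deterministic SPNE of the dynamic contract exists. The outcomes of such equilibria are exactly the following, with $q_{1j}=(1-w_1)/(n+1)$ in each.*

*(i) The symmetric outcome. With $\varepsilon=(h_n-h)_+/D$,*

$$w_1=\tfrac12+(n+1)\varepsilon,\quad w_2=\tfrac12-(n+1)(2n+3)\varepsilon,\quad I_j=2(2n+3)\varepsilon,\quad q_{2j}=\frac{w_2}{n+1}.$$

*Here $4n(n+1)\Delta=G(h)$.*

*(ii) The stockpiling outcomes. For any $Y\ge Y_n$ with $F(Y,h)\ge G(h)$, one retailer stores $x=Ym_0$ and does not reorder. The others store nothing and order $(1-x)/(2n)$ each, and*

$$w_1=\frac12-\frac{Y-1}{2n}-h,\qquad w_2=\frac{1-x}2 .$$

*Here $4n(n+1)\Delta=F(Y,h)$.*

The proof is in Appendix A. For $n=2$, outcome (i) is the one found by Hu et al. (2021). In (i), the manufacturer raises $w_1$ above $1/2$ to restrain storage whenever storage occurs. In (ii), he offers a discount deep enough to make one retailer buy all her second-period sales in advance.

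### 2.2 Commitment Wholesale Contract

Under the commitment contract, both prices are announced at the outset. Inventory can no longer move $w_2$, but it still moves the rivals' sales.

***Lemma 2***

*Let $n\ge2$ and $h\ge0$. The commitment contract has a pure SPNE. Suppose that $A=1-w_2$ and $\kappa=w_1+h-w_2$ are positive. Then in every pure equilibrium of the retailers' subgame, some number $\ell\le n-1$ of retailers each store*

$$x=\frac{A-(n-\ell+1)\kappa}{\ell+1}$$

*and do not reorder, while the others store nothing. If $A-n\kappa>2\sqrt n\,A/(n+1)$, then $\ell\ge1$.*

This leader–follower structure is that of Mitraille and Moreaux (2013). Appendix B verifies it in our setting.

## 3. Results and Findings

### 3.1 Inventory Holding Cost

Proposition 1 determines when the equilibrium outcome is unique and when inventory is carried.

***Proposition 1***

*Consider the deterministic SPNE of the dynamic contract.*

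*(a) If $2\le n\le8$, the symmetric outcome is the only outcome, for every $h\ge0$.*

*(b) If $n\ge9$, the equation $F(Y_n,h)=G(h)$ has a unique nonnegative root $d_n$, and $d_n>0$. Stockpiling outcomes exist if and only if $h\le d_n$.*

*(c) Every outcome has positive inventory if and only if $h<h_n$.*

*(d) If $2\le n\le46$, some outcome has positive inventory if and only if $h<h_n$. If $n\ge47$, some outcome has positive inventory if and only if $h\le d_n$, and*

$$d_n=\frac1{4n}\left(\sqrt{2\alpha Y_n^2+4Y_n-4}-3Y_n+2\right)>h_n,\qquad \lim_{n\to\infty}nd_n=\frac{\sqrt{26}-5}8 .$$

The proof is in Appendix C. The threshold sought by Hu et al. is therefore

$$\bar h_n=\begin{cases}h_n,&2\le n\le46,\\ d_n,&n\ge47.\end{cases}$$

Free riding reduces the symmetric threshold at the rate $1/n^2$. The leadership motive sustains inventory at holding costs of order $1/n$, and so it eventually determines the threshold.

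### 3.2 Comparison of Dynamic Contract vs. Just-In-Time Operation

***Proposition 2***

*Let $n\ge2$. In every deterministic SPNE of the dynamic contract with positive inventory, each retailer and the consumers are strictly better off than under JIT. The manufacturer is weakly better off, and strictly so if $h<h_n$.*

The proof is in Appendix D. The conclusion includes the retailers who hold nothing in a stockpiling outcome. It also depends on competition: a monopolistic retailer is worse off than under JIT when $21/152<h<1/4$ (Anand et al., 2008).

### 3.3 Comparison of Dynamic vs. Commitment Contracts

With one retailer, commitment produces the JIT outcome. With several, the manufacturer can commit to prices that induce some retailers to become leaders, which raises his sales.

***Proposition 3***

*Let $n\ge2$ and $0\le h\le\bar h_n$. Every pure SPNE of the commitment contract has positive inventory, and gives the manufacturer strictly more than every deterministic SPNE of the dynamic contract.*

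The proof is in Appendix E. Thus Proposition 2 of Hu et al. is valid as a comparison with JIT, but not as a comparison with the pure equilibria of the commitment contract. The difference arises from profiles in which only one retailer reorders.

### 3.4 The Role of Randomisation

***Proposition 4***

*Consider the dynamic contract.*

*(a) If $n=2$ and $h\le1/8$, no SPNE is pure in every subgame.*

*(b) Let $n\ge2$ and $h\ge1/(n+1)$. In every SPNE, randomised or not, in which the rule for $w_2$ does not depend on first-period sales, inventory is zero almost surely.*

The proof is in Appendix F. Part (a) explains our choice of equilibrium concept. Part (b), together with Proposition 1, shows that the threshold still has order $1/n$ for these randomised equilibria.

## 4. Conclusion

In the two-period linear model, the dynamic contract has two kinds of deterministic equilibria. The symmetric kind exists for any number of retailers. The stockpiling kind appears with nine retailers and determines the holding cost threshold from 47 onward. When inventory is carried, both kinds improve on JIT, yet the manufacturer does better still in the pure equilibria of the commitment contract.

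We have bounded, but not classified, equilibria that randomise on the path. Nonlinear demand, longer horizons and unobserved inventories are outside the scope of our results.

## Appendices

### A. Proof of Lemma 1

Put $c=w_1+h$, $u=w_1-\frac12$ and $S=\sum_jI_j$. Let

$$\sigma_k=\sqrt{\frac k{k+1}},\qquad \beta_k=\frac{k+2}{2(k+1)},\qquad \beta=\beta_{n-1}=\frac1{2\alpha}.$$

We write $w=w_2$, $p=p_2$, $m=p-w$ and $g=p-c$. Let $X$ be total second-period orders and $M=wX$. Let $\pi_j$ be retailer $j$'s profit without the term $(p_1-w_1)q_{1j}$.

#### A.1 The second period

Given $w$, the retailers' first-order conditions say that $j$ sells $\max(I_j,m)$. The margin $m$ is the unique solution of

$$m+\sum_j\max(I_j,m)=1-w. \tag{1}$$

Call $j$ a *buyer* if $I_j<m$. For a set $K$ of $k\ge1$ retailers, let $T=\sum_{j\in K}I_j$, $U=S-T$ and $w_K=(1-S-T/k)/2$.

We have $X\ge\sum_{j\in K}(m-I_j)$ and $m=1-S-X-w$. Hence $X\ge\sigma_k^2(2w_K-w)$, with equality exactly when $\{j:I_j<m\}\subseteq K\subseteq\{j:I_j\le m\}$. The manufacturer's optimal revenue is therefore

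$$M=\max_K\ \sigma_k^2(w_K)_+^2 .$$

If $1-S\le\min_jI_j$, nobody orders at any price. Otherwise the optimal prices are the $w_K$ of the maximising sets, which we call *optimal*. At such a price, every set attaining the above equality is optimal with the same price, and so has the same size. Thus $K$ is the set of buyers and no $I_j$ equals $m$. In particular, the optimal sets are nested.

For an optimal set $K$,

$$w=\frac{1-U}2-\beta_{k-1}T,\qquad m=\frac{1-U}{2(k+1)}+\frac T{2k},\qquad p=\beta_k(1-U)-\frac T2. \tag{2}$$

With $r=m-T/k\in(0,m]$, we have

$$w=(k+1)r,\qquad X=kr,\qquad M=k(k+1)r^2. \tag{3}$$

A non-buyer earns $\pi_j=gI_j$. A buyer earns $\pi_j=m^2+(w-c)I_j=gI_j+m(m-I_j)$. For fixed $K$, these payoffs are strictly concave in $I_j$, and

$$\frac{\partial\pi_j}{\partial I_j}=\begin{cases}g-(1-\frac1k)m-\beta_{k-1}I_j,&j\in K,\\ g-\beta_kI_j,&j\notin K.\end{cases} \tag{4}$$

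We shall use three facts.

- **(F1)** If $\max_jI_j\le1/(2n+1)$, all retailers are buyers. Indeed, orders occur, and $k<n$ would give $1\le U+2(k+1)m<(2n+1)\max_jI_j$.
- **(F2)** If there are at least two non-buyers, then $p<1/2$. With orders, $1-p=km+U>(k+2)m\ge p$. Without orders, $p\le1/(n+1)$.
- **(F3)** If nobody orders, the formula for $p$ in (2) is an upper bound on the true price, for every $K$. It equals $1-S-\sigma_k^2w_K$, and $w_K\le0$.

When first-period sales are the Cournot quantities $(1-w_1)/(n+1)$, the identity $p(1-p)=cS+M+\sum_j\pi_j$ gives

$$\Delta=-\alpha u^2+w_1S+M-\frac\alpha4=\frac1{4(n+1)}-\alpha u^2-\Big(p-\frac12\Big)^2-hS-\sum_j\pi_j. \tag{5}$$

#### A.2 The symmetric profile

If all retailers are buyers, the first-order conditions from (4) force equal inventories, namely

$$I_j=y(c):=\frac{2}{n+2}\Big(\frac12+h_n-c\Big)_+. \tag{6}$$

Let $\delta=h_n-h$. Along (6), $\Delta=-\alpha u^2$ for $u\ge\delta$. For $u\le\delta$ we have $u=\delta-(n+2)S/(2n)$ and $M=\alpha(\frac12-\beta S)^2$, so

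$$\Delta=-\alpha\delta^2+\frac{2n+3}{n+1}\,\delta S-\frac{D}{4n(n+1)}S^2 .$$

The unique maximiser over $w_1$ is outcome (i), with value $\Delta^*=G(h)/(4n(n+1))\ge0$.

**Claim 1.** *If $c\ge1/2$, every equilibrium of the subgame following $w_1$, mixed or pure, has inventories (6) and Cournot first-period sales.*

*Proof.* A retailer holding $x>2m_0$ is a non-buyer by (1). By (F2), or by $p\le\beta(1-x)$ if she is the only non-buyer, $p<1/2$. Her $\pi_j$ is negative, so all inventories are at most $2m_0$ almost surely.

Given this, storing nothing leads to $U\le2(n-k)m_0$, hence to $m\ge m_0$ by (2). It therefore yields at least $m_0^2$.

Now let $x\in[m_0,2m_0]$. As a non-buyer, the retailer earns either a negative amount or at most

$$x\big(\beta(1-x)-\tfrac12\big)\le\frac1{8n(n+1)}<m_0^2.$$

As a buyer, put $s=\frac12-w\in(0,\frac12)$. By (1), $m\le m_0(1+2s)$. Since $m_0\le1/6$,

$$\pi_j\le m_0^2+s\big(4m_0^2(1+s)-x\big)<m_0^2 .$$

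So all inventories are below $m_0$ almost surely. On $[0,m_0]^n$ all retailers are buyers by (F1), and each payoff is separable and strictly concave in $(q_{1j},I_j)$. The strategies are therefore pure and satisfy the first-order conditions. ∎

Outcome (i) has $w_1\ge1/2$. Hence **the manufacturer obtains $\Delta\ge\Delta^*$ in every SPNE.**

#### A.3 Ties do not occur in pure play

**Claim 2.** *Let $c>0$. If an equilibrium of the subgame following $w_1$ has a deterministic path, then on that path orders occur and the optimal set is unique.*

*Proof.* All deviations below keep $q_{1j}$ fixed. The derivative of $\sigma_kw_K$ in $I_j$ is $-1/(2\sigma_k)$ for $j\in K$, and $-\sigma_k/2$ for $j\notin K$. These slopes determine which of several tied sets is optimal after a small change in $I_j$.

*Step 1: orders occur.* Otherwise $p\le y:=\min_jI_j$ and $S>0$. Equilibrium values of $\pi_j$ are nonnegative, so $p\ge c>0$. Let a retailer holding $y$ reduce it slightly.

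If $y>p$, there are still no orders, and her payoff has derivative $g-y<0$. If $y=p$, she becomes the only buyer. Her payoff is continuous at $y$, and by (4) has derivative $g-y=-c<0$. In both cases the reduction is profitable.

*Step 2: the chosen set $K$ is the smallest optimal set.* Suppose the smallest is $K'\subsetneq K$, and use primes for its quantities. Let $j$ have the largest inventory in $K$, so that $j\notin K'$. A small increase in $I_j$ makes $K'$ uniquely optimal. Her gain tends to $(p'-p)I_j-m(m-I_j)$. Now

$$p'-p=\sum_{i\in K}\big(m-\max(I_i,m')\big)\ge k(m-I_j).$$

By (3), $r<r'\le m'<I_j$, so $m=r+T/k<2I_j\le kI_j$. The gain is positive, a contradiction.

*Step 3: there is no larger optimal set.* Suppose the largest is $K'\supsetneq K$. Let $x$ be the smallest inventory outside $K$, so that $m<x<m'$. We have $m+w+X=m'+w'+X'$ and $w'X'=wX=k(k+1)r^2$. These identities and the inequality $w'+X'\ge2\sqrt{w'X'}$ give

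$$x-m<(\sqrt{k+1}-\sqrt k)^2r,\qquad \frac{m'-m}{w-w'}=1-\sigma_k\sigma_{k'}>\frac1{2(k+1)}. \tag{7}$$

A small increase by a buyer $i$ makes $K'$ uniquely optimal. Hence $m'^2-m^2\le(w-w')I_i$, and (7) gives $I_i>m/(k+1)$.

A small decrease by $i$, or a small increase by a holder of $x$, makes $K$ uniquely optimal. So (4) gives

$$\Big(1-\frac1{2k}\Big)m<g\le\beta_kx .$$

For $k\ge2$, (7) gives $x<9m/8$. Then $3m/4<g<3m/4$, which is impossible.

For $k=1$, let $y$ be the buyer's inventory and put $e=x-m$. Then $m=y+r$, $y>r$, $0<e<r/5$, $g\le3x/4$ and $c=y+3r-g$. Let a holder of $x$ deviate to $y$. Every optimal set now contains both holders of $y$. For the set consisting of just these two, the parameter in (3) is $r''=(5r+e)/6$.

If that set is chosen, her gain is

$$(5r''-3r)y+r''^2-g(r+e)\ \ge\ \frac{(5r+e)y}{12}+r''^2-\frac34(r+e)^2\ >\ \Big(\frac5{12}+\frac{25}{36}-\frac{27}{25}\Big)r^2>0 .$$

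If a larger set is chosen, its margin exceeds $x$. Its revenue is at least $6r''^2$, so its wholesale price exceeds $\sqrt6\,r''>2r=w$. Her gain then exceeds

$$x^2+(g-m)y-gx>(x-g)(x-y)>0.\qquad∎$$

Claim 2 has two consequences. First, the continuation cannot depend on first-period sales, so these are the Cournot quantities. Second, $K$ remains optimal under small changes of inventory, so the first-order conditions from (4) hold. All non-buyers therefore hold the same amount $x$, and all buyers the same amount $y$, where

$$\beta_kx=g,\qquad \beta_{k-1}y=\big(g-(1-\tfrac1k)m\big)_+. \tag{8}$$

#### A.4 The constants

The number $Y_n$ is the smaller root of

$$P(Y)=Y^2-4n^2Y+2n(3n-1).$$

Since $P(4/3)>0>P(3/2)$, we have $4/3<Y_n<3/2$. The other root exceeds $8$. Both $f$ and $F(\cdot,h)$ are strictly decreasing for $Y\ge4/3$.

Treat $\nu=1/n\in(0,1/5]$ as a real variable. Then $Y=Y_n$ satisfies $Y=\frac32-\frac\nu2+\frac{\nu^2Y^2}4$, so

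$$\frac{dY}{d\nu}=-\frac{1-\nu Y^2}{2-\nu^2Y}\in\Big[-\frac12,0\Big),\qquad \frac{d}{d\nu}f(Y_n)\le-\frac{25}{72}Y^2+\frac12\Big(\frac{11}3Y-4\Big)<0 .$$

Thus, for $n\ge5$, $f(Y_n)$ increases in $n$ toward its limit $1/16$. Since $dY_n/dn\le1/(2n^2)$, the quantity

$$B_n=\frac{3Y_n-2}{n+1}+\frac1{(n+1)^2}$$

decreases for $n\ge5$. Table 1 lists the values that we need.

*Table 1 Values of the constants, rounded to five decimals*

| $n$ | $Y_n$ | $f(Y_n)$ | Compared with |
|---|---|---|---|
| 2 | 1.36675 | −0.11334 | 0 |
| 3 | 1.38675 | −0.05877 | 0 |
| 4 | 1.40588 | −0.03301 | 0 |
| 6 | 1.43088 | −0.00571 | 0 |
| 8 | 1.44566 | 0.00915 | $2/D=0.01005$ |
| 9 | 1.45094 | 0.01435 | $2/D=0.00830$ |
| 46 | 1.48939 | 0.05196 | $B_n=0.05297$ |
| 47 | 1.48961 | 0.05218 | $B_n=0.05187$ |

The table and the monotonicity give

$$f(Y_n)<0\ \text{ for } n\le6,\qquad f(Y_n)<\frac2D\ \text{ for } n\le8,\qquad f(Y_n)>\frac2D\ \text{ for } n\ge9. \tag{9}$$

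Finally, let $Y_n^+=2(n+1)(n-2)/(n^2+n-3)$. For $n=7$, we have $Y_n^+>3/2$ and $f(3/2)<0$. For $n\ge8$, we have $1.55<Y_n^+<2$ and $f(1.55)<0$. Hence

$$f(Y_n^+)<0\quad\text{for } n\ge7. \tag{10}$$

#### A.5 Necessity

Take a deterministic SPNE. It has $\Delta\ge\Delta^*\ge0$, which forces $w_1>0$, so Claim 2 applies. We distinguish three cases.

**Case (1): all retailers are buyers.** Then (6) holds, and $\Delta\ge\Delta^*$ forces outcome (i).

**Case (2): there are at least two non-buyers.** Put $e=\frac12-p$, which is positive by (F2), and $\mu=p/(k+2)$. Then $r\le\mu\le m$. By (8), $g>\beta_km$, so

$$\sum_j\pi_j=gS+mX>\big(p-(k+1)r\big)\big(\beta_k(1-p)+(1-\beta_k)kr\big).$$

For fixed $p$, the right side is concave in $r$ and has negative slope at $0$. It is therefore at least its value at $r=\mu$, which is $(k+2\beta_k)\mu^2+2\beta_k\mu e$. Also $-u\ge e+g\ge e+\beta_k\mu$. Hence

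$$\alpha u^2+e^2+\sum_j\pi_j>(1+\alpha)e^2+2\beta_k(1+\alpha)\mu e+(k+2\beta_k)\mu^2\ge\frac{\big(e+(k+2)\mu\big)^2}{k+3}.$$

The last inequality holds coefficient by coefficient, because $\beta_k(1+\alpha)>\alpha\ge\frac{k+2}{k+3}$ and $k+2\beta_k=k+1+\frac1{k+1}$. Its right side equals $1/(4(k+3))\ge1/(4(n+1))$. By (5), $\Delta<0$, a contradiction.

**Case (3): there is exactly one non-buyer.** She holds $x=Ym_0$, where $Y>1$ by (F1). The others hold $T=(n-1)y$ in total. By (2) and (8), she earns $\beta x^2$, and

$$c=\frac12-\frac{Y-1}{2n}-\frac T2. \tag{11}$$

If she deviates to $z$ and all retailers are then buyers, she earns

$$V(z,T)=\Big(m_0+\frac{T+z}{2n}\Big)^2+z\Big(\frac{Y-1-T}{2n}-\beta z\Big).$$

The maximiser of $V(\cdot,0)$ is $z^*=2nm_0\big((n+1)Y-n\big)/(2n^2+2n-1)$, and

$$V(z^*,0)-\beta x^2=\frac{\beta m_0^2}{2n^2+2n-1}\,P(Y). \tag{12}$$

*We first show that $Y\ge Y_n$.* Otherwise $1<Y<3/2$, so $0<z^*<m_0$. By (8) and $y<m$, we also have $y\le g=Y/(4n)<1/(2n+1)$. By (F1), all retailers are buyers after the deviation to $z^*$. Moreover $V(z^*,T)$ increases in $T$, since $z^*<m_0$. By (12), the deviation is profitable.

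*We next show that $T=0$.* Since $w_1\le c<1/2$, the value of $\Delta$ is at most

$$-\alpha\big(\tfrac12-c\big)^2+c(x+T)+\sigma_{n-1}^2w^2-\frac\alpha4.$$

Fix $x$ and regard this as a function of $T$ through (2) and (11). Between $0$ and the equilibrium value of $T$, its derivative is

$$-\alpha\big(\tfrac12-c\big)+(m-\beta x)-\frac{x+T}2<0,$$

because $m<x$ and $\beta>1/2$. Its value at $T=0$ is $f(Y)/(4n(n+1))$. So $T>0$ requires $f(Y)>0$.

For $n\le6$ this contradicts (9). For $n\ge7$, the condition $y>0$ in (8) gives

$$\beta x>\frac{n-2}{n-1}\,m\ge\frac{n-2}{n-1}\cdot\frac{1-x}{2n}.$$

This says that $Y>Y_n^+$, which contradicts (10).

With $T=0$, substitution in (5) gives $4n(n+1)\Delta=F(Y,h)$. The requirement $\Delta\ge\Delta^*$ shows that the outcome is of type (ii).

#### A.6 Sufficiency

Let first-period sales be the Cournot quantities after every $w_1$. Given $w_1$, let the manufacturer choose an optimal $w_2$ by a rule that depends only on inventories.

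**The symmetric profile.** We show that (6) is an equilibrium whenever

$$c\ge\underline c:=\frac{(2n+1)(n-1)}{6n(n+1)}.$$

It suffices to treat $c\le\frac12+h_n$, since a higher cost only makes deviations from zero inventory worse. Put $y=y(c)$, $m=m_0+y/2$ and $t=y/m$. At $c=\underline c$, we have $t=(n+2)/(2n+1)$ and $c=(n-1)m/2$. Both $t$ and $m$ decrease in $c$, so

$$t\le\frac{n+2}{2n+1}\le\frac45,\qquad c\ge\frac m2.$$

Since $(n+1)y<1$, all retailers are buyers. Each earns $\pi^*=m^2(1-t/n+\beta t^2)\ge11m^2/12$. After a deviation to $z$, her rivals are either all buyers or all non-buyers. There are three possibilities.

- All retailers are buyers. By concavity, she earns at most $\pi^*$.
- She is a non-buyer. By (2) and (F3), she earns at most $z(m+y-\beta z)\le(m+y)^2/(4\beta)$. This is at most $\pi^*$, because
$$4\beta\Big(1-\frac tn+\beta t^2\Big)-(1+t)^2=\frac{(n-t)\big(n+2-(2n+1)t\big)}{n^2}\ge0.$$
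- She is the only buyer. The new margin is below $y$, so by (3) she earns at most $y^2+(2y-2z-c)z\le y^2+(2y-c)_+^2/8<0.8m^2$.

**Low costs.** For $c<\underline c$, we use the theorem of Simon and Zame (1990). It concerns finitely many players with compact metric action spaces, and a bounded, upper hemicontinuous payoff correspondence with nonempty compact convex values. It states that some Borel selection of this correspondence has a mixed Nash equilibrium.

Apply it on $[0,1]^n$ to the convex hull of the vectors $(\pi_j)$ generated by optimal prices $w$. Upper hemicontinuity follows from (1) and the maximum theorem. These vectors are given by finitely many continuous formulas, so the manufacturer can implement the selection by a Borel randomisation over optimal prices. An inventory above $1$ gives $\pi_j<0$, so we obtain an equilibrium of the unrestricted subgame.

In this equilibrium $\mathbb E\pi_j\ge0$. Moreover,

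$$1-2\underline c=\frac{(n+1)^2+2n}{3n(n+1)}>\frac1{\sqrt n},$$

as this inequality rearranges to $(n+1-\sqrt n)(n+1-2\sqrt n)>0$. Hence $\alpha u^2>1/(4(n+1))$, and (5) gives $\mathbb E\Delta<0$.

With these continuations, the manufacturer's best first-period price is that of outcome (i). This proves existence and supports (i).

**The stockpiling profile.** Let $Y\ge Y_n$ and $F(Y,h)\ge G(h)$. For $Y>4/3$, the difference $F(Y,h)-G(h)$ is strictly decreasing in $h$, because

$$\frac{\partial F}{\partial h}<-4n,\qquad -G'(h)\le\frac{8n(n+1)}D<4n. \tag{13}$$

So (9) gives $n\ge9$, and (10) gives $Y<Y_n^+$. Let $c$ be as in (11) with $T=0$.

The holder of $x=Ym_0$ is a non-buyer whenever at most one rival holds stock. Otherwise (2) would give $Y<n/(n-1)$ if all are buyers, or $Y<2(n^2-1)/(n(2n-3))$ if that rival is not. Both bounds are below $4/3$. In particular, the stated profile leads to the stated $w_2$ and to $m=(1-x)/(2n)$.

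If the holder of $x$ deviates and becomes a buyer, then all are buyers, and she earns at most $\beta x^2$ by (12). As a non-buyer she earns at most $z(\beta(1-z)-c)\le\beta x^2$, by (2) and (F3).

For the other retailers, $Y<Y_n^+$ means $g<m(n-2)/(n-1)$. By (4) and concavity, a deviator who remains a buyer cannot gain. One who becomes a non-buyer earns at most

$$z\big(\beta_{n-2}(1-x-z)-c\big)=z\Big(\frac m{n-1}+g-\beta_{n-2}z\Big)\le z\Big(m-\frac z2\Big)<m^2.$$

Use this profile after the price $w_1$ in (ii), and the earlier continuations after all other prices. Since $F(Y,h)\ge G(h)$, that price is optimal for the manufacturer. ∎

### B. Proof of Lemma 2

Equation (1) still applies, and now $\pi_j=m\max(I_j,m)-\kappa I_j$. First-period sales are the Cournot quantities.

**Form of equilibria.** Let $A,\kappa>0$. A retailer with $0<I_j\le m$ gains by storing nothing, since this leaves $m$ unchanged. So each of the $\ell$ holders has $I_j>m$. Also $m>0$, since $\pi_j\ge0$ for a holder and $m=A/(n+1)$ if there is none.

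With $k=n-\ell$, a holder's first-order condition is $I_j=x=(k+1)(m-\kappa)$. Since $x>m$, we have $k\ge1$. The formula for $x$ follows from $A=(k+1)m+\ell x$.

If nobody stores, each retailer earns $A^2/(n+1)^2$. Under the inequality in the lemma, storing $z=(A-n\kappa)/2$ yields $z^2/n$, which is larger.

**Existence in the retailers' subgame.** Let $A,\kappa>0$ and consider the profile above. Put $\theta=m/\kappa-1$, so that

$$A/\kappa=(k+1)\big(1+(\ell+1)\theta\big).$$

After a deviation, the new margin is bounded above by replacing each rival's term in (1) by $x$ if she is a holder, and by the new margin otherwise.

It follows that a holder cannot gain by a deviation that leaves her a non-buyer. As a buyer, she earns at most $\big(((k+1)m+x)/(k+2)\big)^2$. A non-holder can gain only by becoming a non-buyer, and then earns at most $\big((k+1)m-k\kappa\big)_+^2/(4k)$. So the profile is an equilibrium if

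$$\frac{\sqrt{k+1}}{(\sqrt{k+1}-1)^2}\le\theta\le\frac{2\sqrt k-1}{(\sqrt k-1)^2}.$$

The lower bound implies $x>m$ and is omitted for $\ell=0$. The upper bound is infinite for $k=1$.

These conditions describe an interval $L_\ell\le A/\kappa\le R_\ell$, with $L_0=0$ and $R_{n-1}=\infty$. For $s=\sqrt k>1$,

$$(s-1)^2(R_\ell-L_{\ell+1})=\ell\big((s^2+1)(2s-1)-s^3\big)\ge0.$$

Hence the smallest $\ell$ with $A/\kappa\le R_\ell$ gives an equilibrium.

If $A=0$ and $\kappa>0$, zero inventory is an equilibrium. If $\kappa\le0$, let everyone store the Cournot quantity $(1-c)_+/(n+1)$. Then nobody reorders. A deviator pays at least $c$ per unit and her rivals sell at least their stock, so she cannot gain.

**Existence of a pure SPNE.** Payoffs are continuous. The set of triples $(w_1,w_2,I)$, with $I\in[0,1]^n$ a pure equilibrium at those prices, is therefore compact. Choose a triple that maximises the manufacturer's profit, and choose any pure equilibrium at all other prices. ∎

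### C. Proof of Proposition 1

Since $F$ decreases in $Y$, stockpiling outcomes exist exactly when $F(Y_n,h)\ge G(h)$. By (13), the difference of the two sides decreases strictly in $h$ and tends to $-\infty$. At $h=0$ it equals $f(Y_n)-2/D$. So (9) proves (a) and (b). Part (c) follows directly from Lemma 1.

At $h=h_n$, the difference equals $f(Y_n)-B_n$. By A.4, this is negative for $9\le n\le46$ and positive for $n\ge47$. Hence $d_n<h_n$ in the first range and $d_n>h_n$ in the second.

In the second range $G(d_n)=0$, and solving the quadratic $F(Y_n,h)=0$ gives the formula. The limit follows from $Y_n\to3/2$. ∎

### D. Proof of Proposition 2

The statement for the manufacturer follows from $\Delta\ge\Delta^*$.

In outcome (i) with $\varepsilon>0$, each retailer's profit exceeds $2m_0^2$ by

$$\frac{2n^2-3}{n(n+1)}\,\varepsilon+\big(1+3(2n+3)^2\big)\varepsilon^2>0.$$

Sales are $Q_1=n(m_0-\varepsilon)$ and $Q_2=n(m_0+(2n+3)\varepsilon)$. Their mean exceeds $nm_0$, so consumer surplus rises by convexity.

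In outcome (ii), $w_1<1/2$, so the retailers and consumers gain strictly in period 1. Since $1<Y<2$, both $x$ and $m=(1-x)/(2n)$ exceed $m_0$. Thus $Q_2>nm_0$, and each buyer earns $\pi_j=m^2>m_0^2$. The stockpiler earns $\pi_j\ge m_0^2$, which she could obtain by storing nothing. ∎

### E. Proof of Proposition 3

Without inventory, the manufacturer earns at most $\alpha/2$. It therefore suffices to find committed prices at which every pure equilibrium gives him more than every outcome in Lemma 1.

**Case (1): $n\ge3$.** We have $G\le2/49$, and $F\le f(Y_n)<1/16$ in any stockpiling outcome. So the dynamic contract gives $\Delta<1/(64n(n+1))$. For $n\ge47$, the equation $F(Y_n,d_n)=0$ gives $d_n<1/(64n)$. Hence $h\le\bar h_n\le1/(6(n+1))$ for all $n\ge3$.

Commit to $w_2=\frac12$ and $w_1=\frac12-h+\kappa$, with $\kappa>0$ small. By Lemma 2, every pure equilibrium has $1\le\ell\le n-1$. Then $(k+1)(\ell+1)\ge2n$, so

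$$m\le\kappa+\frac1{4n},\qquad S\le\frac{n-1}{2n}.$$

The manufacturer earns $\alpha w_1(1-w_1)+\frac12(\frac12-m)-(h-\kappa)S$. Up to an error that vanishes with $\kappa$, his gain over JIT is at least

$$\frac{n-1}{2n}\Big(\frac1{4(n+1)}-h\Big)-h^2\ \ge\ \frac{n}{36(n+1)^2}\ >\ \frac1{64n(n+1)}.$$

**Case (2): $n=2$.** Commit to $w_2=6/11$ and $w_1=221/396-h$. Then $\kappa=A/36$. Since $17/18>2\sqrt2/3$, Lemma 2 gives $\ell=1$, with $x=85/396$ and $m=95/792$. The manufacturer earns

$$\tfrac23w_1(1-w_1)+w_1x+w_2m.$$

This is concave in $h$. It exceeds $0.3496$ at $h=0$ and $0.3335$ at $h=1/12$.

His profit under the dynamic contract is $\frac13+(1-12h)^2/372$. This is convex in $h$ and is smaller at both endpoints. It is therefore smaller on all of $[0,1/12]$. ∎

### F. Proof of Proposition 4

(a) Consider the subgame with $w_1=1/8-h$, so that $c=1/8$. By Claim 2, (6) and (8), the only candidates for pure inventories are $(11/48,11/48)$ and, up to order, $(1/4,1/3)$.

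In the first, each retailer earns $795/9216$. A deviation to $1/3$ makes her the only non-buyer and yields $800/9216$.

In the second, the larger holder earns $48/576$. A deviation to $1/4$ makes both retailers buyers and yields $49/576$. So this subgame has no pure equilibrium.

(b) Under the assumption on $w_2$, first-period sales are the Cournot quantities, so (5) holds in expectation after each $w_1$.

By (2), a retailer who stores nothing earns at least $m_0^2(1-\sum_{i\ne j}I_i)_+^2$. Hence

$$\mathbb E\pi_j\ge m_0^2\,\mathbb E(1-S)_+^2\ge m_0^2(1-2\,\mathbb ES).$$

The last inequality is strict unless $S=0$ almost surely.

For $S\le1$, we have $Q_2\le S+\alpha(1-S)/2$. The tangent to $Q(1-Q)$ at $Q=\alpha/2$ then gives

$$p(1-p)\le\frac\alpha4+nm_0^2+\frac{1-\alpha/2}{n+1}\,S.$$

This also holds for $S>1$, where the left side is negative. Substituting both bounds in (5), we obtain

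$$\mathbb E\Delta\le-\alpha u^2+\Big(\frac1{n+1}-h\Big)\mathbb ES,$$

with strict inequality unless $S=0$ almost surely. By Claim 1, the manufacturer can secure $\Delta\ge0$. So for $h\ge1/(n+1)$, inventory is zero almost surely. ∎

## References

Anand, K., Anupindi, R. and Bassok, Y. (2008). Strategic inventories in vertical contracts. *Management Science* 54(10), 1792–1804.

Arvan, L. (1985). Some examples of dynamic Cournot duopoly with inventory. *RAND Journal of Economics* 16(4).

Desai, P. S., Koenigsberg, O. and Purohit, D. (2010). Forward buying by retailers. *Journal of Marketing Research* 47(1), 90–102.

Hu, X., Jang, J., Hamoud, N. and Bajgiran, A. (2021). Strategic inventories in a supply chain with downstream Cournot duopoly. arXiv:2109.06995.

Li, X., Li, Y. and Chen, Y.-J. (2022). Strategic inventories under supply chain competition. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2020.0954.

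Mitraille, S. and Moreaux, M. (2013). Inventories and endogenous Stackelberg leadership in two-period Cournot oligopoly. *Journal of Economics and Management Strategy* 22(4).

Pal, D. (1991). Cournot duopoly with two production periods and cost differentials. *Journal of Economic Theory* 55(2).

Saloner, G. (1987). Cournot duopoly with two production periods. *Journal of Economic Theory* 42(1).

Simon, L. K. and Zame, W. R. (1990). Discontinuous games and endogenous sharing rules. *Econometrica* 58(4), 861–872.
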